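\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\I}{\mathrm{I}}

\begin{document}
\title{A Short Proof of the Limit Theorem for the Approximation
of a BSDE with Hidden Forward Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solution of a linear forward equation with an unknown volatility
parameter is observed in small Gaussian white noise. Chernoyarov and
Kutoyants approximated the solution of the associated BSDE using a
One-step MLE-process and an adaptive filter, and found the limit law of
the error. We give a short self-contained proof of their theorem. One
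application of It\^o's formula gives the limit of the normalized
log-likelihood, and interpolation extends the convergence to two
derivatives. Both estimators are then treated by the mean value theorem,
and the adaptive filter by a differential inequality. The error of the
optimal filter needs no expansion, since it is exactly Gaussian and
independent of the observations.
\end{abstract}

\section{Introduction}

The theory of backward stochastic differential equations (BSDE) goes back
to Bismut \cite{B73} for linear equations and to Pardoux and Peng
\cite{PP90} for nonlinear ones. We only need the Markovian case (see
\cite{EPQ97}). Given a {\it forward} diffusion
$\mathrm{d}Y_t=S(t,Y_t)\dd t+b(t,Y_t)\dd V_t$ and functions $F,\Phi$, one
looks for adapted processes $Z,\Sigma$ satisfying the {\it backward}
equation
\begin{equation}\label{bsde}
\mathrm{d}Z_t=-F(t,Y_t,Z_t,\Sigma_t)\dd t+\Sigma_t\dd V_t,\qquad
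Z_T=\Phi(Y_T).
\end{equation}
If $U$ is a classical solution of
\begin{equation}\label{pde}
U'_t+S\,U'_y+\tfrac12 b^2\,U''_{yy}=-F(t,y,U,b\,U'_y),\qquad
U(T,y)=\Phi(y),
\end{equation}
then It\^o's formula shows that $Z_t=U(t,Y_t)$ and
$\Sigma_t=(b\,U'_y)(t,Y_t)$ solve \eqref{bsde}.

When the forward equation contains an unknown parameter $\vt$, so does
$U$, and $Z_t$ has to be estimated from the data available at time $t$.
For a directly observed forward process this was done in \cite{KZ14},
\cite{Kut14}, \cite{GK15}. There a preliminary estimator is corrected by
one Fisher scoring step, and the resulting {\it One-step MLE-process} is
substituted into $U$.

Chernoyarov and Kutoyants \cite{CK20} extended the method to a linear
forward equation which is {\it hidden}, that is, seen only through white
noise of small intensity $\e$. Now $Y_t$ must be estimated too, by an
adaptive Kalman--Bucy filter. Their main result \cite[Theorem~1]{CK20} is
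the limit law of $\e^{-1/2}(\hat Z_t-Z_t)$, where $\hat Z_t$ is the
approximation so obtained. Their proof takes three results from Kutoyants
\cite{Kut19}: the asymptotics of the Riccati equation, the limit theorem
for the maximum likelihood estimator (MLE), and an expansion of the
$\vt$-derivative of the filter. It goes on to a functional limit theorem
for the One-step MLE-process, and then expands the errors of the adaptive
and optimal filters by freezing coefficients in stochastic integrals. A
related construction with another preliminary estimator is given in
\cite{Kut20}. We know of no other proof of the theorem.

Here we prove the same theorem without using any result of \cite{CK20},
\cite{Kut19} or \cite{Kut20}. The simplification comes from three
observations.
\begin{itemize}
\item {\it One law of large numbers is enough.} The limit of the
log-likelihood is read off from It\^o's formula. Its derivatives in $\vt$
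only have to be bounded, because interpolation then forces them to
converge. This gives the rate of the MLE, the one-step expansion and the
variance of the score at once.
\item {\it The adaptive filter needs only consistency of the estimator.}
The fast decay in the filter equation already supplies the factor
$\sqrt\e$.
\item {\it The error of the optimal filter is known exactly.} It is
Gaussian and independent of every statistic available at time $t$.
\end{itemize}
The tools are classical. Fast forgetting of filters with small observation
noise is familiar from Picard \cite{P86}. Our use of It\^o's formula is
the corrector argument of averaging theory. Sobolev inequalities are a
standard route to uniformity in the parameter (see, e.g., \cite{Y11}). The
Taylor arguments for the two estimators are those of Cram\'er and Le Cam
\cite[Chapter~5]{vdV98}. Apart from basic stochastic calculus, we quote
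only the Kalman--Bucy theory and the central limit theorem for stochastic
integrals.

\section{Main result}

\subsection{Model of observations and BSDE}

The hidden process $Y$ and the observed process $X$ satisfy, for
$0\le t\le T$,
\begin{align*}
\mathrm{d}Y_t&=-a(t)Y_t\dd t+b(\vt,t)\dd V_t, & Y_0&=y_0,\\
\mathrm{d}X_t&=f(t)Y_t\dd t+\e\sigma(t)\dd W_t, & X_0&=0.
\end{align*}
Here $V,W$ are independent Wiener processes, $y_0$ is a constant, and
$\vt$ lies in a bounded interval $\Theta=(\alpha,\beta)$. The true value
$\vt_0\in\Theta$ is fixed, and $\Pb,\Ex$ refer to it. The quantity to be
approximated is
\[
Z_t=U(t,Y_t,\vt_0),
\]
where $U(\cdot,\cdot,\vt)$ solves \eqref{pde} with $S=-a(t)y$ and
$b=b(\vt,t)$.

\medskip
{\it Conditions ${\cal A}$.}

${\cal A}_1$. {\it The functions $a,b,f,\sigma$ are continuously
differentiable in $t$.}

${\cal A}_2$. {\it The functions $|b|,|f|,|\sigma|$ are bounded below by a
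positive constant.}

\medskip\noindent
We keep the labels of \cite{CK20}. The first condition of the next group
is needed already.

\medskip
${\cal B}_1$. {\it The function $b$ is three times continuously
differentiable in $\vt$.}

\medskip\noindent
Continuity is understood on $[\alpha,\beta]\times[0,T]$, so that all these
functions are bounded, as they are taken to be in \cite{CK20}. Put
$h=f/\sigma$. The product $hb$ has constant sign, and we take $hb>0$. This
is no extra assumption, since it is forced by ${\cal B}_3$ below.

A prime without a subscript is a derivative in $t$. Dots and the
superscript $(k)$ are derivatives in $\vt$. The superscript $\circ$ means
evaluation at $\vt_0$. Limits are taken as $\e\to0$. Estimates hold for
all sufficiently small $\e$, with constants $c,C>0$ that may change from
line to line but do not depend on $\e$, on $\vt\in[\alpha,\beta]$ or on
time.

Let ${\cal F}^X_t=\sigma(X_s,\,s\le t)$, and let
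\[
m(\vt,t)=\Ex_\vt(Y_t\,|\,{\cal F}^X_t),\quad
\gamma(\vt,t)=\Ex_\vt\big(Y_t-m(\vt,t)\big)^2,\quad
B=\frac{h\gamma}{\e},\quad q=a+\frac{hB}{\e}.
\]
(In \cite{CK20} the last two functions are $B_\e=A_\e\sigma$ and $q_\e$.)
With $\kappa=h'/h-2a$, the Kalman--Bucy equations
\cite[Chapter~10]{LS01} read
\begin{align}
\mathrm{d}m&=-q\,m\dd t+\frac{B}{\e\sigma}\dd X_t,
 & m(\vt,0)&=y_0,\label{kb}\\
B'&=\kappa B+\frac h\e\,(b^2-B^2), & B(\vt,0)&=0.\label{ric}
\end{align}
The innovation process $\bar W$, defined by
$\mathrm{d}X_t=fm^\circ\dd t+\e\sigma\dd\bar W_t$, is a Wiener process
with respect to $({\cal F}^X_t)$ \cite[Theorem~7.12]{LS01}. In terms of
$\bar W$, equation \eqref{kb} is
$\mathrm{d}m=-[q(m-m^\circ)+am^\circ]\dd t+B\dd\bar W_t$. Hence $m^\circ$
and the difference $D=m-m^\circ$ satisfy
\begin{align}
\mathrm{d}m^\circ&=-a\,m^\circ\dd t+B^\circ\dd\bar W_t,\label{m0}\\
\mathrm{d}D&=-qD\dd t+(B-B^\circ)\dd\bar W_t,\qquad D(\vt,0)=0.\label{D}
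\end{align}
By \eqref{ric}, $B$ and $B'$ are of class $C^3$ in $\vt$. Integration by
parts in the Wiener integral turns \eqref{D} into an ordinary linear
equation for each path of $\bar W$. So $D$ and $m$ have three
$\vt$-derivatives, continuous in $(\vt,t)$, and \eqref{D} may be
differentiated term by term.

\begin{lemma}\label{L1}
Assume ${\cal A}$ and ${\cal B}_1$. For $0\le s\le t\le T$ and
$k=0,1,2,3$,
\begin{gather}
|B(\vt,t)-b(\vt,t)|\le C\big(\e+e^{-ct/\e}\big),\qquad
\int_0^T|B-b|\dd t\le C\e,\label{gain}\\
\exp\Big(-\int_s^tq(\vt,v)\dd v\Big)\le Ce^{-c(t-s)/\e},\label{stab}\\
|B^{(k)}(\vt,t)|\le C,\qquad
\|D^{(k)}(\vt,t)\|_{4}\le C\sqrt\e,\label{der}
\end{gather}
where $\|\cdot\|_4$ is the norm of $L^4(\Pb)$.
\end{lemma}

\begin{proof}
By \eqref{ric},
\[
(B-b)'=-\big[\e^{-1}h(B+b)-\kappa\big](B-b)+\kappa b-b'.
\]
Since $hB=h^2\gamma/\e\ge0$, the square bracket is at least $c/\e$, and
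variation of constants gives \eqref{gain}. It follows that
$\int_s^tq\dd v\ge\e^{-1}\int_s^thb\dd v-C$, which gives \eqref{stab}.

Differentiating \eqref{ric} and \eqref{D} $k$ times, we obtain
\begin{align*}
(B^{(k)})'&=\Big(\frac{h'}h-2q\Big)B^{(k)}
 +\frac h\e\Big[(b^2)^{(k)}-\sum_{j=1}^{k-1}\binom kjB^{(j)}B^{(k-j)}\Big],
 &&k\ge1,\\
\mathrm{d}D^{(k)}&=-qD^{(k)}\dd t
 -\frac h\e\sum_{j=0}^{k-1}\binom kjB^{(k-j)}D^{(j)}\dd t
 +(B-B^\circ)^{(k)}\dd\bar W_t,&&k\ge0,
\end{align*}
with zero initial values. The right side of \eqref{stab} has integral at
most $C\e$ in $s$, which cancels the factors $1/\e$. As $B$ is bounded by
\eqref{gain}, variation of constants and induction give $|B^{(k)}|\le C$.
In the same way, since Wiener integrals are Gaussian,
\[
\sup_t\|D^{(k)}(\vt,t)\|_4\le
C\sum_{j<k}\sup_t\|D^{(j)}(\vt,t)\|_4
+C\Big(\int_0^\infty e^{-2cs/\e}\dd s\Big)^{1/2}.
\]
Induction starting from $k=0$ completes the proof.
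\end{proof}

\subsection{Preliminary estimator}

Fix a learning interval $[0,\tau]$ with $0<\tau<T$. The likelihood of the
observations $X^t=(X_s,\,s\le t)$ is
\[
L(\vt,X^t)=\exp\Big\{\int_0^t\frac{f\,m(\vt,s)}{\e^2\sigma^2}\dd X_s
-\int_0^t\frac{f^2m(\vt,s)^2}{2\e^2\sigma^2}\dd s\Big\}.
\]
The preliminary estimator $\hat\vt$ is the MLE, that is, an
${\cal F}^X_\tau$-measurable maximizer of $L(\cdot,X^\tau)$ on
$[\alpha,\beta]$. Define
\[
G_t(\vt)=\int_0^t\frac{h\,(b-b^\circ)^2}{2b}\dd v,\qquad
\I_s^t(\vt)=\int_s^t\frac{h\,\dot b^2}{2b}\dd v,
\]
and note that $\ddot G_t(\vt_0)=2\,\I_0^t(\vt_0)$.

\medskip
{\it Conditions ${\cal B}$} consist of ${\cal B}_1$ and the following.

${\cal B}_2$. {\it $\inf_{|\vt-\vt_0|>\nu}G_\tau(\vt)>0$ for every
$\nu>0$.}

${\cal B}_3$. {\it $\I_0^\tau(\vt_0)>0$.}

${\cal B}_4$. {\it $\inf_{\vt\in\Theta}\I_\tau^{t_0}(\vt)>0$ for every
$t_0\in(\tau,T]$.}

\medskip\noindent
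In \cite{CK20}, ${\cal B}_2$ and ${\cal B}_3$ are imposed for every $\tau$
and uniformly in $\vt_0$, which we do not need.

In terms of $\bar W$, the normalized log-likelihood ratio is
\begin{equation}\label{Lam}
\Lambda_t(\vt):=\e\ln\frac{L(\vt,X^t)}{L(\vt_0,X^t)}
=\int_0^thD\dd\bar W_s-\frac1{2\e}\int_0^th^2D^2\dd s .
\end{equation}
By \eqref{der}, each $hD^{(k)}$ with $k\le3$ is square integrable in
$(\omega,s,\vt)$, so the stochastic Fubini theorem applies to it. Thus
$\Lambda_t$ has a version in the Sobolev space
$H^3(\alpha,\beta)\subset C^2[\alpha,\beta]$, whose three derivatives are
obtained by differentiating under the integral signs. We always use this
version. The next lemma is the key to the proof.

\begin{lemma}\label{L2}
Assume ${\cal A}$ and ${\cal B}_1$, and put $R_t=\Lambda_t+\frac12G_t$.
Then
\[
\sup_{0\le t\le T}\Ex\,\|R_t\|_{C^2[\alpha,\beta]}\longrightarrow0 .
\]
\end{lemma}

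\begin{proof}
Let $\rho=h/(2b)$. This weight is chosen so that
\[
\rho'-2\rho q=-\frac{h^2}\e+p,\qquad\text{where}\quad
p=\rho'-2\rho a-\frac{2\rho h}{\e}(B-b).
\]
By \eqref{gain}, $\int_0^T|p|\dd s\le C$. It\^o's formula for $\rho D^2$
gives
\[
\frac1\e\int_0^th^2D^2\dd s=\int_0^t\rho\,(B-B^\circ)^2\dd s
+\int_0^tpD^2\dd s-(\rho D^2)(\vt,t)
+2\int_0^t\rho\,(B-B^\circ)D\dd\bar W_s .
\]
The first term on the right is $G_t(\vt)+O(\e)$ by \eqref{gain}. By
\eqref{der}, the next two are $O(\e)$ in $L^1(\Pb)$, and the stochastic
integrals here and in \eqref{Lam} are $O(\sqrt\e)$ in $L^2(\Pb)$.
Moreover,
\[
\Lambda_t^{(3)}=\int_0^thD^{(3)}\dd\bar W_s
-\frac1\e\int_0^th^2\big(DD^{(3)}+3\dot D\ddot D\big)\dd s
\]
is bounded in $L^2(\Pb)$ by \eqref{der}, and $G_t^{(3)}$ is bounded.
Integrating over $\vt$, we get
\begin{equation}\label{two}
\Ex\,\|R_t\|_{L^1(\alpha,\beta)}\le C\sqrt\e,\qquad
\Ex\,\|R_t^{(3)}\|_{L^2(\alpha,\beta)}\le C .
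\end{equation}

We now use a standard interpolation inequality: for
$\varphi\in H^3(\alpha,\beta)$ and $0<l\le\min(1,\beta-\alpha)$,
\begin{equation}\label{int}
\|\varphi\|_{C^2}\le
C\big(l^{-3}\|\varphi\|_{L^1}+l^{1/2}\|\varphi^{(3)}\|_{L^2}\big).
\end{equation}
To check it, take an interval $J\subset[\alpha,\beta]$ of length $l$
containing a given point $\vt$, and let $P$ be the quadratic Taylor
polynomial of $\varphi$ at $\vt$. On $J$ we have
$|P|\le|\varphi|+l^{5/2}\|\varphi^{(3)}\|_{L^2}$. All norms on quadratic
polynomials are equivalent, so by scaling
$|\varphi^{(k)}(\vt)|=|P^{(k)}(\vt)|\le Cl^{-k-1}\int_J|P|$ for $k\le2$.
This proves \eqref{int}.

With $l=\e^{1/7}$, \eqref{two} and \eqref{int} give
$\Ex\|R_t\|_{C^2}\le C\e^{1/14}$.
\end{proof}

Since $D^\circ=0$, the normalized score at the true value is
\[
\Delta_t:=\e^{-1/2}\dot\Lambda_t(\vt_0)=\int_0^tg_s\dd\bar W_s,\qquad
g_s=\e^{-1/2}h(s)\dot D(\vt_0,s),
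\]
and $\Ex\Delta_t^2\le C$ by \eqref{der}. As
$\ddot\Lambda_t=\ddot R_t-\frac12\ddot G_t$, the mean value theorem gives,
for each $t$,
\begin{equation}\label{taylor}
\dot\Lambda_t(\hat\vt)=\sqrt\e\,\Delta_t
-\big[\I_0^t(\vt_0)+r_t\big](\hat\vt-\vt_0),\qquad
|r_t|\le\|R_t\|_{C^2}+C|\hat\vt-\vt_0| .
\end{equation}

\begin{proposition}\label{P1}
Under conditions ${\cal A}$ and ${\cal B}$, we have
$\hat\vt-\vt_0=O_{\Pb}(\sqrt\e)$.
\end{proposition}

\begin{proof}
From $\Lambda_\tau(\hat\vt)\ge\Lambda_\tau(\vt_0)=0$ we get
$G_\tau(\hat\vt)\le2\|R_\tau\|_{C^2}$. By Lemma~\ref{L2} and ${\cal B}_2$,
$\hat\vt\to\vt_0$ in probability. Hence $r_\tau\to0$ in probability. Also,
with probability tending to one, $\hat\vt$ is an interior point and
$\dot\Lambda_\tau(\hat\vt)=0$. Now use \eqref{taylor} with $t=\tau$, and
${\cal B}_3$.
\end{proof}

\subsection{One-step MLE-process}

The estimator-process of \cite{CK20} is defined for $\tau<t\le T$ by
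\begin{equation}\label{os}
\vt^\star_t=\hat\vt+\frac1{\I_\tau^t(\hat\vt)}\int_\tau^t
\frac{f(s)\,\dot m(\hat\vt,s)}{\e\,\sigma(s)^2}
\big[\mathrm{d}X_s-f(s)\,m(\hat\vt,s)\dd s\big].
\end{equation}
The integrand is adapted, because $\hat\vt$ is
${\cal F}^X_\tau$-measurable. For each $t$ the integral equals
$\dot\Lambda_t(\hat\vt)-\dot\Lambda_\tau(\hat\vt)$ almost surely. Indeed,
this is clear for an ${\cal F}^X_\tau$-measurable variable with finitely
many values, and it extends to $\hat\vt$ by continuity in $\vt$.

\begin{proposition}\label{P2}
Assume ${\cal A}$ and ${\cal B}$. For all $t_0\in(\tau,T]$ and $\nu>0$,
\begin{equation}\label{cons}
\sup_{t_0\le t\le T}\Pb\big(|\vt^\star_t-\vt_0|>\nu\big)\longrightarrow0 .
\end{equation}
For each $t\in(\tau,T]$,
\begin{equation}\label{joint}
\Big(m(\vt_0,t),\ \frac{\vt^\star_t-\vt_0}{\sqrt\e}\Big)
\Longrightarrow(Y_t,\eta_t),
\end{equation}
where $\eta_t\sim{\cal N}\big(0,\I_\tau^t(\vt_0)^{-1}\big)$ is independent
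of $Y_t$.
\end{proposition}

\begin{proof}
Inserting \eqref{taylor} at times $t$ and $\tau$ into \eqref{os} gives
\begin{equation}\label{exp}
\frac{\vt^\star_t-\vt_0}{\sqrt\e}
=\frac{\Delta_t-\Delta_\tau}{\I_\tau^t(\hat\vt)}
+\frac{\hat\vt-\vt_0}{\sqrt\e}\cdot
\frac{\I_\tau^t(\hat\vt)-\I_\tau^t(\vt_0)-r_t+r_\tau}{\I_\tau^t(\hat\vt)} .
\end{equation}
For $t\ge t_0$ the denominators are at least
$\inf_\vt\I_\tau^{t_0}(\vt)>0$, and
$|\I_\tau^t(\hat\vt)-\I_\tau^t(\vt_0)|\le C|\hat\vt-\vt_0|$. So the first
term is bounded in $L^2(\Pb)$, and the second tends to zero in probability
by Lemma~\ref{L2} and Proposition~\ref{P1}. Both statements are uniform in
$t\in[t_0,T]$, the supremum being taken outside $\Ex$ and $\Pb$. This
proves \eqref{cons}.

Now fix $t$. By \eqref{m0},
\[
m(\vt_0,t)=\Ex Y_t+\int_0^t\psi_s\dd\bar W_s,\qquad
\psi_s=e^{-\int_s^ta(v)\dd v}B(\vt_0,s).
\]
We use the central limit theorem for stochastic integrals
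\cite[Chapter~1]{Kut04}: if $H^\e$ are progressively measurable vector
processes and $\int_0^tH^\e_s(H^\e_s)^{\top}\mathrm{d}s$ converges in
probability to a nonrandom matrix $\Gamma$, then
$\int_0^tH^\e_s\dd\bar W_s\Rightarrow{\cal N}(0,\Gamma)$. The Wiener
process and its filtration may depend on $\e$. Take
$H^\e_s=(\psi_s,\,g_s\mathbf 1_{\{s>\tau\}})^\top$. There are three
entries to compute.

First, $\int_0^t\psi_s^2\dd s\to\operatorname{Var}Y_t$ by \eqref{gain}.

Second, differentiate \eqref{Lam} twice at $\vt_0$. By \eqref{der} and
Lemma~\ref{L2},
\[
\int_0^tg_s^2\dd s=\int_0^th\ddot D^\circ\dd\bar W_s-\ddot\Lambda_t(\vt_0)
\longrightarrow\I_0^t(\vt_0)
\]
in probability. Subtracting the same relation at time $\tau$ gives
$\int_\tau^tg_s^2\dd s\to\I_\tau^t(\vt_0)$.

Third, $\mathrm{d}\dot D^\circ=-q^\circ\dot D^\circ\dd s
+\dot B^\circ\dd\bar W_s$, so \eqref{stab} and \eqref{der} give
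$|\Ex\,g_sg_v|\le Ce^{-c|s-v|/\e}$. As $\psi$ is bounded and nonrandom,
$\Ex\big(\int_\tau^t\psi_sg_s\dd s\big)^2\le C\e\to0$.

Therefore $m(\vt_0,t)$ and $\Delta_t-\Delta_\tau$ converge jointly to
independent Gaussian variables, the first with the law of $Y_t$ and the
second with law ${\cal N}(0,\I_\tau^t(\vt_0))$. Together with \eqref{exp},
this proves \eqref{joint}.
\end{proof}

\subsection{Approximation}

Let $u(t,y,\vt,\e)$ be the solution of
\[
u'_t-a(t)\,y\,u'_y+\tfrac12B(\vt,t)^2u''_{yy}
=-F\big(t,y,u,B(\vt,t)\,u'_y\big),\qquad u(T,y,\vt,\e)=\Phi(y).
\]
As in \cite{CK20}, its value at $\e=0$ is $u(t,y,\vt,0)=U(t,y,\vt)$.

\medskip
{\it Conditions ${\cal C}$.}

${\cal C}_1$. {\it The function $F$ is uniformly Lipschitz in its last two
arguments, and $|F|+|\Phi|$ is bounded by a polynomial in $|y|$.}

${\cal C}_2$. {\it The derivatives $u'_y,\dot u,u'_\e$ exist and are
continuous on $(0,T]\times\mathbb R\times\Theta\times[0,1]$.}

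\medskip
The adaptive filter is obtained by running \eqref{kb} with the current
estimate of $\vt$. This requires a convention which \cite{CK20} leaves
implicit: $\vt^\star_t$ may fall outside $\Theta$, where the coefficients
are not defined. Let $\bar\vt_t$ be any progressively measurable process,
with respect to $({\cal F}^X_t)$, that takes values in $[\alpha,\beta]$
and equals $\vt^\star_t$ whenever $\vt^\star_t\in\Theta$. For example, one
can take the point of $[\alpha,\beta]$ nearest to $\vt^\star_t$. Define
\begin{equation}\label{af}
\mathrm{d}\hat m_t=-q(\bar\vt_t,t)\,\hat m_t\dd t
+\frac{B(\bar\vt_t,t)}{\e\,\sigma(t)}\dd X_t,\quad\tau<t\le T,\qquad
\hat m_\tau=m(\hat\vt,\tau).
\end{equation}
The approximation of $Z_t$ is
\[
\hat Z_t=u(t,\hat m_t,\vt^\star_t,\e).
\]
It may be defined arbitrarily on the event $\vt^\star_t\notin\Theta$,
whose probability tends to zero by \eqref{cons}.

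\begin{theorem}[Chernoyarov and Kutoyants \cite{CK20}]\label{T1}
Assume ${\cal A}$, ${\cal B}$ and ${\cal C}$. For every $t\in(\tau,T]$,
\begin{align*}
\frac{\hat Z_t-Z_t}{\sqrt\e}\Longrightarrow{}&
U'_y(t,Y_t,\vt_0)\sqrt{\frac{b(\vt_0,t)\,\sigma(t)}{2f(t)}}\,
\big[\hat\zeta_t-\hat\xi_t\big]\\
&+\frac{\dot U(t,Y_t,\vt_0)}{\I_\tau^t(\vt_0)}\int_\tau^t
\sqrt{\frac{\dot b(\vt_0,s)^2f(s)}{2\,b(\vt_0,s)\,\sigma(s)}}\dd w(s),
\end{align*}
where $\hat\zeta_t,\hat\xi_t$ are standard normal, $w$ is a Wiener
process, and $\hat\zeta_t,\hat\xi_t,w,Y_t$ are independent.
\end{theorem}

\begin{proof}
{\it The adaptive filter.} Put $\delta_s=\hat m_s-m(\vt_0,s)$. The
computation that gave \eqref{D}, applied to \eqref{af}, gives
\[
\mathrm{d}\delta_s=-q(\bar\vt_s,s)\,\delta_s\dd s
+\big[B(\bar\vt_s,s)-B(\vt_0,s)\big]\dd\bar W_s .
\]
Since $|\delta_\tau|\le\int_\alpha^\beta|\dot D(\vt,\tau)|\dd\vt$, we have
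$\Ex\delta_\tau^2\le C\e$. For $s>\tau$, \eqref{gain} gives
$c/\e\le q(\bar\vt_s,s)\le C/\e$. As $B$ and $\dot B$ are bounded and
$\vt_0$ is an interior point, the square bracket is at most
$C\min(1,|\vt^\star_s-\vt_0|)$ in absolute value. So $\delta$ is square
integrable, and It\^o's formula yields, for almost every $s$,
\[
\frac{\mathrm d}{\mathrm ds}\,\Ex\delta_s^2\le
-\frac c\e\,\Ex\delta_s^2+C\mu_s,\qquad
\mu_s=\Ex\min\big(1,|\vt^\star_s-\vt_0|^2\big).
\]
Choose $t_0\in(\tau,t)$. We integrate this inequality, using $\mu_s\le1$
on $(\tau,t_0)$ and \eqref{cons} on $[t_0,t]$:
\begin{equation}\label{neg}
\e^{-1}\Ex\delta_t^2\le Ce^{-c(t-t_0)/\e}+C\sup_{t_0\le s\le t}\mu_s
\longrightarrow0 .
\end{equation}

{\it The optimal filter.} The process $(X,Y)$ is Gaussian, so the error
$m(\vt_0,t)-Y_t$ is centered Gaussian and independent of ${\cal F}^X_t$.
In particular it is independent of the pair on the left of \eqref{joint}.
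By \eqref{gain}, its variance divided by $\e$ is
\[
\frac{\gamma(\vt_0,t)}\e=\frac{B(\vt_0,t)}{h(t)}\longrightarrow
d_t^2:=\frac{b(\vt_0,t)\,\sigma(t)}{f(t)} .
\]
Combining this with \eqref{joint} and \eqref{neg}, we obtain
\begin{equation}\label{triple}
\Big(Y_t,\ \frac{\hat m_t-Y_t}{\sqrt\e},\
\frac{\vt^\star_t-\vt_0}{\sqrt\e}\Big)\Longrightarrow(Y_t,N_t,\eta_t),
\end{equation}
where $N_t\sim{\cal N}(0,d_t^2)$ and the three components of the limit are
independent.

{\it Linearization.} By \eqref{triple},
$(\hat m_t,\vt^\star_t,\e)\to(Y_t,\vt_0,0)$ in probability. Since
$Z_t=u(t,Y_t,\vt_0,0)$, condition ${\cal C}_2$ and the mean value theorem
give
\begin{align*}
\hat Z_t-Z_t={}&\big[U'_y(t,Y_t,\vt_0)+o_{\Pb}(1)\big](\hat m_t-Y_t)\\
&+\big[\dot U(t,Y_t,\vt_0)+o_{\Pb}(1)\big](\vt^\star_t-\vt_0)+O_{\Pb}(\e).
\end{align*}
Hence, by \eqref{triple},
\[
\frac{\hat Z_t-Z_t}{\sqrt\e}\Longrightarrow
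U'_y(t,Y_t,\vt_0)\,N_t+\dot U(t,Y_t,\vt_0)\,\eta_t .
\]
This is the stated law, because $d_t(\hat\zeta_t-\hat\xi_t)/\sqrt2$ is
${\cal N}(0,d_t^2)$ and the integral with respect to $w$ is
${\cal N}(0,\I_\tau^t(\vt_0))$.
\end{proof}

\section{Discussion}

The maximizing property of $\hat\vt$ was used only in
Proposition~\ref{P1}. So Theorem~\ref{T1} holds, without ${\cal B}_2$, for
any ${\cal F}^X_\tau$-measurable preliminary estimator with values in
$[\alpha,\beta]$ and error $O_{\Pb}(\sqrt\e)$. This is the rate given in
\cite{Kut20} for the substitution estimator. Condition ${\cal C}_1$
belongs to the setting of the BSDE and plays no part in the argument.

The modification $\bar\vt_t$ is not essential. One may instead extend $b$
continuously to all real $\vt$, with $b$, $1/b$ and $b'$ bounded, and use
$\vt^\star_t$ itself in \eqref{af}. Then \eqref{gain} holds for all real
$\vt$, and the proof of \eqref{neg} is unchanged.

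The paper \cite{CK20} also contains a functional limit theorem for
$\vt^\star$, an expansion of order $\e$ for $\hat m_t-m(\vt_0,t)$ and,
under a further growth condition, corollaries on the integrated and mean
square errors. We have not reproved these statements. Theorem~\ref{T1}
does not depend on them: the simple estimates \eqref{cons} and \eqref{neg}
take the place of the first two.

\begin{thebibliography}{99}

\bibitem{B73} Bismut, J.-M. (1973) Conjugate convex functions in optimal
stochastic control. {\it J. Math. Anal. Appl.}, 44, 384--404.

\bibitem{CK20} Chernoyarov, O.V. and Kutoyants, Yu.A. (2020) Approximation
of BSDE with hidden forward equation and unknown volatility.
arXiv:2010.07618.

\bibitem{EPQ97} El Karoui, N., Peng, S. and Quenez, M.C. (1997) Backward
stochastic differential equations in finance. {\it Math. Finance}, 7,
1--71.

\bibitem{GK15} Gasparyan, S. and Kutoyants, Yu.A. (2015) On approximation
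of the BSDE with unknown volatility in forward equation. {\it Armenian J.
Math.}, 7, 59--79.

\bibitem{Kut04} Kutoyants, Yu.A. (2004) {\it Statistical Inference for
Ergodic Diffusion Processes.} Springer, London.

\bibitem{Kut14} Kutoyants, Yu.A. (2014) Approximation of the solution of
the backward stochastic differential equation. Small noise, large sample
and high frequency cases. {\it Trudy Mat. Inst. Steklova}, 287, 140--161.

\bibitem{Kut19} Kutoyants, Yu.A. (2019) On parameter estimation of the
hidden Ornstein--Uhlenbeck process. {\it J. Multivariate Anal.}, 169,
248--263.

\bibitem{Kut20} Kutoyants, Yu.A. (2020) Volatility estimation of hidden
Markov processes and adaptive filtration. arXiv:2010.07603.

\bibitem{KZ14} Kutoyants, Yu.A. and Zhou, L. (2014) On approximation of
the backward stochastic differential equation. {\it J. Statist. Plann.
Inference}, 150, 111--123.

\bibitem{LS01} Liptser, R.S. and Shiryaev, A.N. (2001) {\it Statistics of
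Random Processes. I. General Theory}, 2nd ed. Springer, Berlin.

\bibitem{PP90} Pardoux, E. and Peng, S. (1990) Adapted solution of a
backward stochastic differential equation. {\it Systems Control Lett.},
14, 55--61.

\bibitem{P86} Picard, J. (1986) Nonlinear filtering of one-dimensional
diffusions in the case of a high signal-to-noise ratio. {\it SIAM J. Appl.
Math.}, 46, 1098--1125.

\bibitem{vdV98} van der Vaart, A.W. (1998) {\it Asymptotic Statistics.}
Cambridge University Press, Cambridge.

\bibitem{Y11} Yoshida, N. (2011) Polynomial type large deviation
inequalities and quasi-likelihood analysis for stochastic differential
equations. {\it Ann. Inst. Statist. Math.}, 63, 431--479.

\end{thebibliography}
\end{document}
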